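# Minimax Bias of Halfspace Depth Estimators

Claude

*Autonomous unpublished manuscript*

The smallest worst-case bias with which the halfspace depth of a point of $\mathbb R^p$ can be estimated from $n$ observations is studied, for fixed $p\ge2$ and with no restriction on the variance. All rates are up to logarithmic factors. Over all distributions the answer is $1/n$ if $p\le3$, and it is larger by a power of $n$ if $p\ge4$. For $p\ge 3$ a bias of $n^{-1/2-1/(p-1)}$ is attainable, whereas sample depth gives $n^{-1/2}$, but no exponent above $1/2$ is attainable in all dimensions. For absolutely continuous distributions whose halfspace probabilities, as functions of the direction, lie in a Sobolev ball of order $s\ge p/2$, the exact exponent is $\min\{1,4s/(3(p-1))\}$. For $s=p/2$ it decreases to $2/3$ as the dimension grows.

*AMS subject classifications:* 62G05, 62H12, 41A10.

*Key words and phrases:* halfspace depth; bias reduction; polynomial approximation; approximate degree.

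## 1. INTRODUCTION

Tukey's halfspace depth [25] of a point is the least probability of a closed halfspace containing it. The usual estimator is a minimum of sample proportions, and so it is biased downwards. Romanazzi [21, Section 5.2 and Appendix 2] meets this bias as the mean of the remainder in the influence function expansion, and his simulations show that it spoils the natural confidence interval. Using results of Nolan [19], he argues that its order is $n^{-2/3}$ at a regular distribution with a unique optimal halfspace. He also notes that any exponent above $1/2$ suffices for asymptotic normality at such a distribution. These statements concern one estimator at one distribution. They leave open how small the bias can be made, uniformly in the distribution, by a better estimator.

Later work on the depth of a point, such as that of Massé [15] and Burr and Fabrizio [8], describes the limit law and the deviations of sample depth. Hirano and Porter [12] show that nondifferentiable functionals have no locally asymptotically unbiased estimators. The link between bias and polynomial approximation is used by Lepski *et al.* [14], Paninski [20], Cai and Low [9] and Jiao and Han [13]. In dimension one, it shows through Bernstein's theorem on $|t|$ [2] that the optimal bias has order $1/n$. In higher dimensions we know of no earlier result between this lower bound and the worst-case bias $n^{-1/2}$ of sample depth.

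Here we find the optimal exponent for all distributions when $p\le3$, and for a scale of smoothness classes in every dimension. Both of Romanazzi's exponents, $2/3$ and $1/2$, reappear as limits in high dimension. Several arguments adapt ideas from the approximation of Boolean functions, which are credited where they are used. Section 2 states the results. Lower bounds are proved in Section 3 and estimators are constructed in Section 4. Section 5 tabulates the exponents and Section 6 discusses their scope.

## 2. HALFSPACE DEPTH AND MINIMAX BIAS

Take the point of interest as the origin and put $q=p-1\ge1$. For a direction $u\in S^q$ let $H_u=\{z:u^Tz\ge0\}$ and $g_F(u)=F(H_u)$. The depth is
$$d(F)=d_{HS}(0;F)=\inf_u g_F(u).$$

**Definition 1.** The minimax bias over a class $\mathscr F$ is
$$B_n(\mathscr F)=\inf_T\ \sup_{F\in\mathscr F}\,|E_FT(X_1,\dots,X_n)-d(F)|,$$
where the $X_i$ are iid from $F$ and $T$ is any real statistic integrable under every member of $\mathscr F$.

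**Definition 2.** $\mathscr F_p$ is the class of all distributions on $\mathbb R^p$. For a fixed $K>0$, $\mathscr F_{p,s}$ is the class of absolutely continuous distributions with $\|g_F-1/2\|_s\le K$. Here $\|\cdot\|_s$ is the $L^2$ Sobolev norm of order $s$ on the sphere, with respect to the uniform probability $\sigma$.

The hemispherical transform $\mathscr Tf(u)=\int_{H_u}f\,d\sigma$ sends an even function to half its mean. It multiplies spherical harmonics of odd degree $k$ by nonzero numbers whose absolute values have exact order $k^{-p/2}$ [22]. Thus, up to the value of $K$, membership of $\mathscr F_{p,p/2}$ means that the odd part of the density of $X/\|X\|$ is bounded in $L^2$. No derivative of the density is involved.

The letters $c,C$ denote positive constants that may depend on $p,s,K$. We write $a\lesssim b$ if $a\le Cb(\log n)^C$, and we take $n$ sufficiently large throughout.

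THEOREM 1. *Let $p\ge2$, $s\ge p/2$ and $\gamma=\min\{1,4s/(3(p-1))\}$. Then*
$$n^{-\gamma}\lesssim B_n(\mathscr F_{p,s})\lesssim n^{-\gamma}.$$

THEOREM 2. (a) *For $p=2,3$, $\ c/n\le B_n(\mathscr F_p)\lesssim1/n$.*

(b) *For $p\ge4$, $\ n^{-2p/(3(p-1))}\lesssim B_n(\mathscr F_p)\lesssim n^{-1/2-1/(p-1)}$.*

(c) *There is an absolute constant $c_0>0$ such that, for each sufficiently large $p$,*
$$B_n(\mathscr F_p)\ge c\,n^{-1/2-\exp(-c_0\sqrt{\log p})}.$$

By comparison, sample depth $d(\hat F_n)$ has worst-case bias of order $n^{-1/2}$ on each of these classes. The upper bound is the standard one for Vapnik–Chervonenkis classes. For the lower bound take $F$ standard Normal and use $d(\hat F_n)\le\min\{\hat F_n(H_u),\hat F_n(H_{-u})\}$.

## 3. LOWER BOUNDS

We use Chebyshev's growth bound in the following form. If a polynomial of degree $D$ is bounded by $A$ on a convex set $B=-B$, then it is bounded by $A(2\lambda)^D$ on $\lambda B$, for $\lambda\ge1$. We write $[L]=\{1,\dots,L\}$.

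3.1. *A family of distributions.* Fix an integer $r\ge1$ and $s\ge(r+1)/2$. Let $\zeta:\mathbb R^r\to[0,1]$ be smooth, supported in $(-1/2,1/2)^r$, with $\zeta(0)=1$. For a real vector $y$ indexed by $[L]^r$, let $b_y$ be the odd function on $\mathbb R\times\mathbb R^r$ which vanishes for $u_0=0$ and satisfies
$$b_y(u_0,u')=\sum_v y_v\,\zeta(Lu'/u_0-v),\qquad u_0>0.$$
On $S^r$ the summands have disjoint supports, and so $\|b_y\|_s\le CL^{s-r/2}\|y\|$. For integer $s$ this follows by scaling, and for other $s$ by interpolation.

Put $\varepsilon=cL^{-s}$ and let $f_y$ be the odd solution of $\mathscr Tf_y=-\varepsilon b_y$. It is smooth and linear in $y$. If $c$ is small and $\|y\|^2\le L^r$, then $\|\varepsilon b_y\|_s\le K$ and $\|f_y\|_0\le1$. Hence
$$\tfrac12(1+f_y)^2+\tfrac12(1-\|f_y\|_0^2)$$
is a probability density on the sphere, with odd part $f_y$. Let $F_y$ have this angular density and an independent radius uniform on $[1,2]$. Then $F_y\in\mathscr F_{r+1,s}$ and
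$$g_{F_y}=\tfrac12-\varepsilon b_y,\qquad d(F_y)=\tfrac12-\varepsilon\|y\|_\infty. \tag{1}$$

The density $dF_y/dF_0$ is quadratic in $y$, with bounded coefficients. Therefore $E_{F_y}T$ is a polynomial in $y$ of degree at most $2n$.

Take $r=q$. An estimator with worst-case bias $\beta$ now yields a polynomial of degree at most $2n$ within $\beta/\varepsilon$ of $\|y\|_\infty$ on the ball $\|y\|^2\le L^q$. For $L=1$ this is approximation of $|y|$ on $[-1,1]$, where the error is at least $c/n$ [2]. Thus
$$B_n(\mathscr F_{p,s})\ge c/n. \tag{2}$$

3.2. *Matching moments.* Larger values of $L$ are handled with two univariate distributions which polynomials of low degree cannot distinguish. The constants in this subsection are absolute.

LEMMA 1. *Let $k\ge2$ be even, $m\ge1$ an integer and $0<a\le1/2$. There are distributions $\nu_0,\nu_1$ on $[-m,m]$, with equal moments up to order $2m$, such that*

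(a) *$\nu_1(\{\pm a\})\ge c/k$, and $\nu_0$ has no mass on $a\cos(\pi/k)<|t|<1$; if $k=2$, then $\nu_1$ has no mass on $|t|<a$;*

(b) *$\nu_j(|t|\ge1)\le Ca^k$, and $\int_{|t|\ge1}|t|\,d\nu_j\le Ca^k$ if $k\ge4$;*

(c) *$\int e^{t^2/(4m)}d\nu_j\le\exp\{a^2/(2m)+8a^k/\sqrt m\}$.*

*Proof.* Put $\theta_l=a\cos(l\pi/k)$ and
$$\omega(t)=\prod_{l=0}^k(t-\theta_l),\qquad W(t)=\prod_{i=1}^m(1-t^2/i^2).$$
Give each zero $t$ of $\omega W$ the mass $1/(\omega W)'(t)$. This signed measure is a multiple of a divided difference and annihilates polynomials of degree below $2m+k$. Its negative and positive parts have the same mass $A$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively.

For Chebyshev nodes, $1/\omega'(\theta_l)=(-1)^l2^{k-1}/(ka^k)$, with this value halved at $l=0,k$. Also $2/\pi\le W(\theta_l)\le1$. At an integer $i$ with $1\le|i|\le m$ we have $|\omega(i)|\ge(|i|/2)^{k+1}$ and
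$$\frac1{|iW'(i)|}=\binom{2m}{m+i}\Big/\binom{2m}{m}\le e^{-i^2/(2m)}.$$
It follows that $2^{k-2}a^{-k}\le A\le C2^ka^{-k}$, which gives (a). It also follows that
$$\nu_j(\{i\})\le8(a/|i|)^ke^{-i^2/(2m)},$$
which gives (b). By $e^z-1\le ze^z$, the integral in (c) is at most
$$1+\frac{a^2}{2m}+\frac{2a^k}{m}\sum_{i\ne0}e^{-i^2/(4m)}\le1+\frac{a^2}{2m}+\frac{8a^k}{\sqrt m}.\qquad∎$$

The next proposition is a Euclidean counterpart of the lower bound of Bun *et al.* [5] for $k$-distinctness. It follows their plan of composing two univariate constructions and discarding inputs of large norm.

PROPOSITION 1. *For large $R$, a polynomial within $c/\log^2R$ of $\|y\|_\infty$ on $\{y\in\mathbb R^R:\|y\|^2\le R\}$ has degree at least $cR^{3/4}/\log^2R$.*

*Proof.* Let $P$ have error $\eta\le c/\log^2R$ and degree $D\le R^{3/4}/\log^2R$. Use Lemma 1 with $a=1/2$, $m=\lceil R^{1/4}\rceil$ and $k=2\lceil\log_2R\rceil$, so that $a^k\le R^{-2}$. For $\tau\in[0,1]$ let $Y$ have iid coordinates from $(1-\tau)\nu_0+\tau\nu_1$. Put
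$$h(\tau)=EP(Y),\qquad\phi(\tau)=E\|Y\|_\infty.$$
In the expectation of a monomial, only factors with exponent above $2m$ depend on $\tau$, and they are affine in $\tau$. So $h$ is a polynomial of degree at most $D/(2m)$.

By Lemma 1(c), $\Pr(\|Y\|^2>R)\le Ce^{-R/(8m)}$. Since $\|Y\|\le m\sqrt R$, the growth bound gives $|P(Y)|\le2\sqrt R(2m)^D$. Hence $|h-\phi|\le\eta+1/R$.

By parts (a) and (b), $\phi\le1/2+C/R$ and $\phi(0)\le\frac12\cos(\pi/k)+C/R$. At $\tau_1=Ck(\log R)/R$, some coordinate equals $\pm1/2$ with probability at least $1-1/R$, so $\phi(\tau_1)\ge1/2-1/R$. Consequently $|h|\le1$ on $[0,1]$ and $h(\tau_1)-h(0)\ge c/k^2$.

Markov's inequality $\max_{[0,1]}|h'|\le2(\deg h)^2$ now gives $\deg h\ge c\sqrt R/\log^2R$. Multiplying by $2m$ proves the claim. ∎

Choose $R=L^q\lesssim n^{4/3}$ so that this degree bound exceeds $2n$. Then Section 3.1 gives
$$B_n(\mathscr F_{p,s})\ge cL^{-s}/\log^2R\gtrsim n^{-4s/(3q)}.$$
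Together with (2), this proves the lower bound of Theorem 1. The case $s=p/2$ gives the lower bounds of Theorem 2(a) and (b).

3.3. *Arbitrary distributions in high dimension.* A *pattern of arity $r$* is a list $S_1,\dots,S_w$ of $r$-element sets, with union $V$. Its inputs are tables $y_\alpha:[L]^{S_\alpha}\to\{0,1\}$, for $\alpha\le w$. Define
$$\Gamma(y)=\max_{v\in[L]^V}\sum_{\alpha=1}^w y_\alpha(v|_{S_\alpha}),\qquad\Phi(y)=1\{\Gamma(y)=w\}.$$
The pattern has *defect at most $\Delta$* if, for every $\eta<1/2$ and all large $L$, each polynomial in the table entries within $\eta$ of $\Phi$ has degree at least $L^{r-\Delta}$. The following result is proved in Appendix 1.

PROPOSITION 2. *For every large integer $r_0$ there is a pattern of arity $r\ge r_0$ and defect at most $10$ with $|V|+1\le\exp(C\log^2r_0)$, where $C$ is absolute.*

Take this pattern and index the coordinates of Euclidean space by $\{0\}\cup V$. Construct $F_{y_\alpha}$ as in Section 3.1, with $s=(r+1)/2$, on the subspace with coordinates $\{0\}\cup S_\alpha$. Let $\bar F_y$ be the average of these $w$ distributions.

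If $u_0\le0$, every component gives $H_u$ probability at least $1/2$. If $u_0>0$, let $v\in[L]^V$ be nearest to $Lu'/u_0$. The bump function of component $\alpha$ is then at most $y_\alpha(v|_{S_\alpha})$, with equality when $Lu'/u_0=v$. By (1),
$$d(\bar F_y)=\tfrac12-\frac\varepsilon w\Gamma(y),\qquad\varepsilon=cL^{-(r+1)/2}.$$

Suppose that an estimator has worst-case bias at most $c'\varepsilon$. Its expectation yields a polynomial of degree at most $2n$ within $c'w$ of $\Gamma$. Compose it with the polynomial of degree $w$ which vanishes at $0,\dots,w-1$ and equals $1$ at $w$. For small $c'$ the result is within $1/3$ of $\Phi$, and so $2nw\ge L^{r-10}$.

Choosing $L$ to be a large multiple of $n^{1/(r-10)}$ contradicts this inequality. Therefore
$$B_n(\mathscr F_{|V|+1})\ge c\,n^{-1/2-11/(2(r-10))}.$$
Embedding a distribution in a larger space preserves $d(F)$, so the bound also holds in all larger dimensions. Taking $r_0=\lfloor\exp\sqrt{(\log p)/C}\rfloor$ proves Theorem 2(c).

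## 4. UPPER BOUNDS

A *polynomial of degree $D$ in $F$* is a functional $E_F\varphi(X_1,\dots,X_D)$ with bounded measurable $\varphi$. Degrees add under multiplication, and such a functional has an unbiased estimator based on $D$ observations. It suffices to attain the stated biases with $\lesssim n$ observations, since rescaling $n$ changes only logarithmic factors.

We first build an accurate auxiliary statistic from Poisson counts. These counts are never observed. We then approximate the expectation of that statistic by a polynomial in $F$.

4.1. *Two approximation tools.* A function on $\mathbb Z_M^R$ has *order $Q$* if it is a sum of functions, each depending on at most $Q$ coordinates. A function computed by reading at most $Q$ coordinates adaptively has order $Q$, as one sees by summing over the possible readings. A family of finite measures $\mu_F$ is *quadratic* if $\int\varphi\,d\mu_F$ is a polynomial of degree two in $F$ for every bounded measurable $\varphi$.

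PROPOSITION 3. *Let $N_1,\dots,N_k$ be independent vectors, where $N_i$ lists the counts of a Poisson process with quadratic intensity $\mu_{i,F}$ in $R_i$ fixed, possibly overlapping, sets. Suppose that, for all $F\in\mathscr F$, each union of at most $Q_i$ of these sets has intensity at most $m_i$, where $Q_i\ge1$.*

*Let $\Psi:\prod_i\mathbb Z_M^{R_i}\to[0,1]$ have order $Q_i$ in its $i$th argument whenever the others are fixed. If $k,M,R_i,m_i\le n^C$, then $E_F\Psi(N_1,\dots,N_k)$, with the counts reduced modulo $M$, is uniformly within $1/n$ on $\mathscr F$ of a polynomial of degree*
$$\lesssim\sum_i\bigl(\sqrt{m_iQ_i}+Q_i\bigr).$$

The proof is in Appendix 2. A similar geometric mean appears for Boolean functions in Sherstov [23] and Bun *et al.* [6]. In both applications $M=n^3$, and residues are read as integers in $[0,M)$. All counts will have means $\lesssim n^2$, so the reduction changes none of them outside an event of probability $o(1/n)$.

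The second tool is a polynomial form of the recursive search of Aaronson and Ambainis [1]. For $0\le j\le J$, divide $\{1,\dots,4^J\}$ into $4^j$ equal intervals, called the *blocks of level $j$*. Put $\kappa=\lceil16J\log n\rceil$. A set of indices is *thin* if, for every $j$, it meets at most $\kappa2^j$ blocks of level $j$.

LEMMA 2. *For $J\ge2$ there is a function $\Psi_0:[0,1]^{4^J}\to[0,1]$, within $1/n$ of $\min_ly_l$, which is a finite sum of functions each depending on a thin set of coordinates.*

*Proof.* Fix $\tau\in[0,1]$ and give the block $\{l\}$ the value $\frac12 1\{y_l\le\tau\}$. Give each larger block the value $4(1-1/J)t(1-t)$, where $t$ is the mean of the values of its four sub-blocks. All values lie in $[0,1-1/J]$. Let $\rho_\tau$ be the value at level zero. If $\tau<\min y_l$, then $\rho_\tau=0$.

Suppose that a sub-block has value at least $\lambda$, where $\lambda\le1/J$. Then $\lambda/4\le t\le1-\lambda/4$, so its parent has value at least $(1-1/J)^2\lambda$. Hence $\tau\ge\min y_l$ implies $\rho_\tau\ge(1-1/J)^{2J}/J\ge1/(16J)$. It follows that
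$$\Psi_0(y)=\int_0^1(1-\rho_\tau)^\kappa\,d\tau$$
has the required accuracy.

For every $j$, the integrand has degree at most $\kappa2^j$ in the values of level $j$. So each monomial of its expansion in the values of level $J$ involves a thin set. Integrate these monomials separately. ∎

4.2. *Arbitrary distributions.* By embedding we may assume $q\ge2$. Put
$$\varepsilon=n^{-1/2-1/q},\qquad I=\lceil\log_2n\rceil,\qquad h_j=4^{-j/q},\qquad m_j=h_j/\varepsilon^2\quad(0\le j\le I).$$
Then $h_I$ has order $n\varepsilon^2$, and $n\varepsilon^2\ge\varepsilon\ge1/n$. Draw a first sample of size $n$ and put $\hat\rho(u,v)=\hat F_n(H_u\triangle H_v)$.

The sets $H_u$ cut out $O(k^q)$ subsets of any $k$ points. By Haussler's packing lemma [16, Lemma 5.14], a family of directions which is $h$-separated for $\hat\rho$ therefore has $O(h^{-q})$ members, for $0<h\le1$. So there are sets $V_j$ of at most $4^j$ directions such that every direction is within $Ch_j$ of $V_j$.

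Build a forest whose leaves, at level $I$, are labelled by $V_I$. Assign each node of level $j$ to a nearest member of $V_{j-1}$. Split each resulting class into groups of four, with at most one incomplete group, and give each group a parent labelled by that member.

The numbers of nodes satisfy $n_{j-1}\le4^{j-1}+n_j/4$, so there are at most $I+1$ roots. Put $e=\lceil\log_4(I+1)\rceil$ and $J=I+e$. We can place the leaves in $\{1,\dots,4^J\}$ so that nodes of level $j$ correspond to distinct blocks of level $j+e$.

For each $j$ take an independent Poisson process with intensity $m_jF$. For each node of level $j$, with label $u$ and parent label $v$, record its counts in $H_u\setminus H_v$ and $H_v\setminus H_u$. For roots, interpret $H_v$ as empty. At a leaf $l$ with label $v$, let $y_l$ be the sum, along its path, of the differences of the two counts divided by $m_j$, plus
$$\min\{\hat F_n(H_u)-\hat F_n(H_v):\hat\rho(u,v)\le Ch_I\}. \tag{3}$$
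Truncate $y_l$ to $[0,1]$, and put $y_l=1$ at unused indices.

By the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1], with probability at least $1-1/n$ all sets $A=H_u\setminus H_v$ satisfy
$$|\hat F_n(A)-F(A)|\le C\sqrt{\hat F_n(A)(\log n)/n}+C(\log n)/n.$$
On this event, the sets counted at level $j$ have probability $\lesssim h_j$, and the differences in (3) have errors $\lesssim\sqrt{h_I/n}+1/n\lesssim\varepsilon$. By Poisson tail bounds, outside a further event of probability $1/n$, every normalized count has error $\lesssim\sqrt{h_j/m_j}+1/m_j\lesssim\varepsilon$.

The means along a path telescope to $g_F(v)$, and the neighbourhoods in (3) cover the sphere. Hence $|\min_ly_l-d(F)|\lesssim\varepsilon$ outside these events, and $\Psi=\Psi_0(y)$ has bias $\lesssim\varepsilon$.

By Lemma 2, $\Psi$ has order $Q_j\lesssim2^j$ in the counts of level $j$. Since $q\ge2$,
$$m_jQ_j\lesssim\varepsilon^{-2}2^{j(1-2/q)}\lesssim n^2.$$
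For each fixed first sample, Proposition 3 approximates the conditional expectation of $\Psi$ within $1/n$, for all $F$, by a polynomial of degree $\lesssim n$. Estimate this polynomial without bias from a second sample.

The directions can be selected as semialgebraic functions of the first sample. There are only finitely many possible forest shapes and values of (3). The resulting estimator is therefore measurable and bounded. This completes the proof of Theorem 2.

4.3. *Sobolev classes.* Replace $s$ by $\min\{s,3q/4\}$, which leaves $\gamma$ unchanged. Then $\delta=s-q/2$ lies in $(0,q/4]$.

We first transfer the problem to the $q$-dimensional torus. Cover the sphere by the central projections of the $2p$ faces of a cube. In each chart, multiply $g_F-1$ by a smooth compactly supported cutoff which has values in $[0,1]$ and equals one on the face. Place rescaled copies of these functions disjointly on the torus, and add $1$. The resulting continuous function $G_F$ has bounded Sobolev norm of order $s$, and its minimum is $d(F)$.

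Expand $G_F=\sum c_\lambda\psi_\lambda$ in sufficiently regular periodized Daubechies wavelets [17], and write $|\lambda|$ for the level. Multiply the orthonormal wavelets of level $i$ by $2^{-iq/2}$, so that they are uniformly bounded. Their supports have diameter $O(2^{-i})$, and a ball of radius $2^{-i}$ meets $O(1)$ of them. Each $c_\lambda$ is a polynomial of degree one in $F$, and the Sobolev bound reads $\sum4^{\delta|\lambda|}c_\lambda^2\le C$.

Choose $i_0$ so that $R=2^{i_0q}$ has order $n^{4/3}$. Then $\varepsilon=2^{-i_0s}$ has order $n^{-\gamma}$, and $z_\lambda=c_\lambda/\varepsilon$ satisfies
$$\sum_{|\lambda|\ge i}z_\lambda^2\le CR\,4^{(i_0-i)\delta}. \tag{4}$$
Choose $I>i_0$ with $I=O(\log n)$ and $2^{-I\delta}\le\varepsilon$. Levels above $I$ contribute $O(\varepsilon)$ uniformly. Let $\ell$ be a large multiple of $\log n$.

*The counts.* For $i\le I$, let $N_i$ consist of independent Poisson variables $N_\lambda^\pm$ with means $\ell(z_\lambda\pm1)^2$, for $|\lambda|=i$. With probability at least $1-1/n$, all of them satisfy
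$$\Bigl|\sqrt{N_\lambda^\pm/\ell}-|z_\lambda\pm1|\Bigr|\le1/4.$$
Let $\hat z_\lambda$ be the least real solution of these two inequalities, or zero if there is none. Two solutions $z,z'$ differ by at most $1/2$, since otherwise both $|z+z'+2|$ and $|z+z'-2|$ would be at most $1/2$.

Independently, put a Poisson number of *marks*, with mean $\ell z_\lambda^2$, on each wavelet with $i_0<|\lambda|\le I$. With probability at least $1-1/n$, every such wavelet with $|z_\lambda|\ge1$ is marked and, by (4), there are at most $C\ell R$ marks.

*The statistic.* We use an adaptive partition of the type introduced by Birman and Solomjak [3]. Call a dyadic cube $U$ of level $i\in[i_0,I]$ *clean* if it meets the support of no marked wavelet of level above $i$. Put
$$Y(U)=\inf_U\sum_{|\lambda|\le i}\varepsilon\hat z_\lambda\psi_\lambda.$$
On the two events above, $|Y(U)-\inf_UG_F|\le CI\varepsilon$ for every clean $U$.

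Call the cubes of level $I$ *cells*. They are all clean. Number them so that each dyadic cube consists of consecutive cells. List the first cell of each cube of level $i_0$ and, for each mark, a prescribed cell meeting the support of its wavelet. Sort the list as $t_1\le t_2\le\cdots$. Fix $J$ with $R\le4^J\lesssim R$ so that, on the above events, the list has length at most $4^J$.

Let $y_l$ be the least value of $Y(U)$ over clean cubes $U$, of any level $i\in[i_0,I]$, within distance $C2^{-i}$ of $t_l$. Truncate it to $[0,1]$, and put $y_l=1$ beyond the end of the list.

Every point lies in a largest clean cube $U$, say of level $i$. If $i=i_0$, then $U$ contains a listed cell. Otherwise its parent meets a marked wavelet of level at least $i$, and so $U$ is within $C2^{-i}$ of a listed cell. Hence
$$|\min_ly_l-d(F)|\le CI\varepsilon$$
with probability $1-O(1/n)$, and $\Psi=\Psi_0(y)$ has bias $\lesssim\varepsilon$.

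*The orders.* Let $N_*$ contain two kinds of counts of marks. For each cube it records the number of marks which prevent it from being clean. For each cell it records the number of marks assigned to that cell or to earlier cells. Binary search finds $t_l$ by reading $O(\log n)$ coordinates of $N_*$.

Proposition 3 requires $\Psi$ to be defined also for inconsistent arrays of counts. We define $t_l$ as the output of this binary search for every array, and add the following check.

For $i\le i_0$, let $l'$ be the first index of the block of level $\lfloor iq/2\rfloor$ containing $l$. This block has at most $4^{J+1}2^{-iq}$ indices, while every cube of level $i$ contains at least $R2^{-iq}$ listed cells. For genuine counts and $l$ within the list, the positions of the level $i$ cubes containing $t_l$ and $t_{l'}$ therefore differ by at most $4^{J+1}/R+1\lesssim1$. Set $y_l=1$ whenever this bound fails for some $i\le i_0$. This changes nothing for genuine counts.

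With the other vectors fixed, $y_l$ is computed by reading $O(\log^2n)$ coordinates of $N_*$. A thin set has $\lesssim\sqrt R$ elements. So for $N_*$ we can take
$$Q_*\lesssim\sqrt R,\qquad m_*\lesssim R.$$

With $N_*$ fixed, $y_l$ uses only $O(1)$ coordinates of $N_i$, namely those of wavelets near the level $i$ cube containing $t_l$. Thinness, the check and (4) allow us to take
$$Q_i\lesssim\min\{2^{iq/2},\sqrt R\},\qquad m_i\lesssim R\,4^{(i_0-i)\delta}+Q_i.$$
For $i\le i_0$, the inequality $2\delta\le q/2$ gives
$$m_iQ_i\lesssim R^{3/2}2^{(i_0-i)(2\delta-q/2)}+R\lesssim R^{3/2}.$$
The bound $m_iQ_i\lesssim R^{3/2}$ is immediate for $i>i_0$.

By Proposition 3, $E_F\Psi$ is within $1/n$ of a polynomial of degree $\lesssim R^{3/4}\lesssim n$. Its unbiased estimator completes the proof of Theorem 1.

## 5. NUMERICAL ILLUSTRATION

Table I lists the exponents, ignoring logarithmic factors. The first row is exact. The optimal exponents for $\mathscr F_p$ lie between the two rows, and by Theorem 2(c) they tend to $1/2$.

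**TABLE I.** Exponent $\gamma$ in the Worst-Case Bias $n^{-\gamma}$

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Optimal on $\mathscr F_{p,p/2}$ | 1 | 1 | 8/9 | 5/6 | 4/5 | 7/9 | 20/27 | 2/3 |
| Attained on $\mathscr F_p$ | 1 | 1 | 5/6 | 3/4 | 7/10 | 2/3 | 11/18 | 1/2 |

For $p\le6$, a bias of smaller order than the $n^{-2/3}$ of [21] can thus be achieved with no assumption on the distribution. On $\mathscr F_{p,p/2}$ this is possible in every fixed dimension, although no exponent above $2/3$ serves for all dimensions.

## 6. DISCUSSION

The lower bounds apply to every estimator, and so to jackknife and bootstrap corrections of any order. They also describe the averaging of estimates from many independent batches of size $n$. Averaging removes the variance but leaves a worst-case error of at least $B_n$. The bounds are uniform over a class, with least favourable distributions depending on $n$, and they do not exclude faster convergence at a fixed distribution.

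The estimators of Section 4 serve to identify the limits of bias reduction. They may take values far outside $[0,1]$, and we claim no useful bound on their variance. Doss and Sethuraman [11] show that such a cost is to be expected when no unbiased estimator exists.

For $p\ge4$ the exact exponent over all distributions remains open. So does the exponent for uniformly bounded angular densities. The upper bound of Theorem 1 with $s=p/2$ applies to them, but the densities of Section 3.1 need not be uniformly bounded.

## APPENDIX 1

We prove Proposition 2. The method is the hardness amplification of Bun and Thaler [7] and Sherstov [24]. Sherstov obtains disjunctive normal forms of constant width and nearly maximal approximate degree. Section 3.3 needs the special form of a pattern and a bound on its size, so we give a direct argument.

LEMMA 3. *Suppose that a pattern has arity $r$, $w$ sets and defect at most $\Delta$, an integer with $10<\Delta<r$. Put $j=\lfloor(\Delta-2)/3\rfloor$. Then there is a pattern with arity $r+j+2$, $wr(r+1)$ sets and defect at most $\Delta-j+2$.*

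*Proof.* For $\alpha\le w$ and $i\le r+1$, introduce disjoint sets $U_{\alpha i}$ of $r+j+1$ new elements. The new pattern consists of the sets $U_{\alpha i}\cup\{e\}$, for $e\in S_\alpha$. Denote its Boolean function by $\Phi'$. Constants in this proof may depend on the pattern.

Consider lists $A_{\alpha i}$ indexed by $[L]^{U_{\alpha i}}$, whose entries are either blank or members of $[L]^{S_\alpha}$. Define $y'_{\alpha ie}(z,b)=1$ exactly when $A_{\alpha i}(z)$ is not blank and has $e$th coordinate $b$. Then $\Phi'(y')=\Phi(\bar y)$, where $\bar y_\alpha(v)$ indicates that $v$ occurs in all the $r+1$ lists $A_{\alpha i}$.

Suppose that, for arbitrarily large $L$, a polynomial $P'$ approximates $\Phi'$ within a fixed $\eta<1/2$ and has degree
$$D<L^{r-\Delta+2j}\le L^{r-j-2}.$$
Use Lemma 1 with $k=2$, $a=L^{-1/2}$ and $m=L^{2j}$. Given an input $y$ of $\Phi$, draw independent variables $t_{\alpha iv}$ from $\nu_{y_\alpha(v)}$.

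Put $\theta=40L^{r+j-1}$, and call $t$ *good* if $\sum_vt_{\alpha iv}^2\le\theta$ for all $\alpha,i$. By Lemma 1(c),
$$\Pr(t\text{ is not good})\le w(r+1)\exp(-L^{r-j-1}). \tag{5}$$
For good $t$, fill the lists independently, making an entry of $A_{\alpha i}$ equal to $v$ with probability $t_{\alpha iv}^2/\theta$ and blank with the remaining probability.

A monomial of $P'$ involves at most $D$ list entries. So, on the good set, $E(P'(y')\mid t)$ agrees with a polynomial $\tilde P(t)$ of degree at most $2D$, which is bounded there by $2$. By the growth bound, $|\tilde P(t)|\le2L^{CD}$ for every possible $t$. In view of (5), the complement of the good set contributes $o(1)$ to $E\tilde P(t)$.

If $y_\alpha(v)=1$, then $t_{\alpha iv}^2\ge1/L$, so a list misses $v$ with probability at most $e^{-L/40}$. If $y_\alpha(v)=0$, all the $r+1$ variables $t_{\alpha iv}$ are nonzero with probability at most $(C/L)^{r+1}$. A union bound over the $wL^r$ table entries shows that $\bar y=y$ with probability $1-o(1)$, uniformly in $y$.

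Thus $P(y)=E\tilde P(t)$ is within $\eta+o(1)$ of $\Phi(y)$. The moments of $\nu_0$ and $\nu_1$ agree up to order $2m$, so $P$ is a polynomial of degree at most $D/m<L^{r-\Delta}$. This is a contradiction. ∎

Start with a single set of size $r_0$. Its function $\Phi$ is the disjunction of $L^{r_0}$ bits, which needs degree at least $c_\eta L^{r_0/2}$ [18]. Its defect is therefore at most $\lceil r_0/2\rceil+1$.

Each application of Lemma 3 multiplies $\Delta-10$ by at most $2/3$. After $O(\log r_0)$ applications the defect is at most $10$. The increments of the arity sum to $O(r_0)$, so each application multiplies the number of sets by $O(r_0^2)$. This proves Proposition 2.

## APPENDIX 2

We prove Proposition 3, beginning with the generating functional of a Poisson process. The dyadic decomposition below resembles one used in quantum mean estimation [10].

LEMMA 4. *Let $\mu_F$ be quadratic and let $f$ be complex-valued and measurable, with $|f|\le1$. Suppose that $\mu_F(f\ne1)\le m$ on $\mathscr F$, where $m\ge2$. For $Q\ge1$, the functional $\exp\int(f-1)\,d\mu_F$ is uniformly within $e^{-Q}$ on $\mathscr F$ of a complex polynomial of degree at most $C(\log m)^2(\sqrt{mQ}+Q)$.*

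*Proof.* Write $1-f=a+\mathrm ib$, so that $b^2\le2a$. The binary expansion of $|b|$ gives
$$b=\sum_\theta\theta1_{A_\theta}+b_0,\qquad\theta\in\{\pm2^{-j}:0\le j\le\lceil\log_2m\rceil\},\qquad|b_0|\le1/m,$$
where all nonzero terms have the sign of $b$. Hence $a_0=a-\frac12\sum\theta^21_{A_\theta}$ lies in $[0,2]$. All these functions vanish where $f=1$.

The functional is the product of $O(\log m)$ factors of modulus at most one:
$$e^{-(\theta^2/2+\mathrm i\theta)\mu_F(A_\theta)},\qquad e^{-\int a_0\,d\mu_F},\qquad e^{-\mathrm i\int b_0\,d\mu_F}.$$
It suffices to approximate each within $e^{-Q'}$, where $Q'=Q+C\log m$. The exponent of the last factor has modulus at most one, so its Taylor polynomial of degree $CQ'$ will do.

Every other factor has the form $e^{-(\alpha+\mathrm i\beta)\tau}$, where $\tau\in[0,1]$ is a polynomial of degree two in $F$, $\alpha>0$ and $\alpha+\beta^2/\alpha\le3m$. Consider the even, $\pi$-periodic entire function
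$$h(z)=\exp\{-(\alpha+\mathrm i\beta)\sin^2z\}.$$
If $|\operatorname{Im}z|\le\rho\le1$ and $\sin z=\xi+\mathrm i\eta$, then $|\eta|\le2\rho$ and
$$\log|h(z)|=-\alpha\xi^2+\alpha\eta^2+2\beta\xi\eta\le(\alpha+\beta^2/\alpha)\eta^2\le12m\rho^2.$$
The Fourier coefficient of $\cos2kz$ therefore has modulus at most $2\exp(12m\rho^2-2k\rho)$.

Now $\cos2kz$ is a polynomial of degree $k$ in $\tau=\sin^2z$. Take $\rho=\min\{1,\sqrt{Q'/m}\}$ and truncate the series at $k=\lceil CQ'/\rho\rceil$. The error is at most $e^{-Q'}$. Multiplying the approximations proves the lemma. ∎

*Proof of Proposition 3.* The functions of order $Q_i$ on $\mathbb Z_M^{R_i}$ are spanned by the characters involving at most $Q_i$ coordinates. There are at most $(MR_i)^{Q_i}$ such characters. The expectation of each has the form of Lemma 4, with $f=1$ outside the union of the sets involved.

Put $\eta=1/(2nk)$. Approximate each of these expectations within $\eta(MR_i)^{-Q_i}$ by a polynomial of degree $\lesssim\sqrt{m_iQ_i}+Q_i$, and extend linearly. A Fourier coefficient is bounded by the supremum of the function. So we obtain a linear functional $\Lambda_{i,F}$ on the functions $\psi$ of order $Q_i$ such that
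$$|\Lambda_{i,F}\psi-E_F\psi(N_i)|\le\eta\max|\psi|.$$

Apply $\Lambda_{1,F},\dots,\Lambda_{k,F}$ in turn to the arguments of $\Psi$. Each step preserves the orders in the remaining arguments and multiplies the supremum by at most $1+\eta$. By telescoping, the result differs from $E_F\Psi$ by at most $(1+\eta)^k-1\le1/n$.

The result is a linear combination of products of one approximating polynomial for each $i$. Its real part is the required polynomial. ∎

## REFERENCES

1. S. Aaronson and A. Ambainis, Quantum search of spatial regions, *Theory Comput.* **1** (2005), 47–79.
2. S. Bernstein, Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés, *Acta Math.* **37** (1914), 1–57.
3. M. Š. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.* **2** (1967), 295–317.
4. S. Boucheron, O. Bousquet, and G. Lugosi, Theory of classification: A survey of some recent advances, *ESAIM Probab. Statist.* **9** (2005), 323–375.
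5. M. Bun, R. Kothari, and J. Thaler, The polynomial method strikes back: Tight quantum query bounds via dual polynomials, *Theory Comput.* **16** (2020), Article 10.
6. M. Bun, R. Kothari, and J. Thaler, Quantum algorithms and approximating polynomials for composed functions with shared inputs, *Quantum* **5** (2021), 543.
7. M. Bun and J. Thaler, A nearly optimal lower bound on the approximate degree of AC⁰, *in* "Proc. 58th IEEE Symposium on Foundations of Computer Science," 2017.
8. M. Burr and R. Fabrizio, Error probabilities for halfspace depth, arXiv:1605.04323, 2016.
9. T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* **39** (2011), 1012–1041.
10. A. Cornelissen, Y. Hamoudi, and S. Jerbi, Near-optimal quantum algorithms for multivariate mean estimation, *in* "Proc. 54th ACM Symposium on Theory of Computing," 2022.
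11. H. Doss and J. Sethuraman, The price of bias reduction when there is no unbiased estimate, *Ann. Statist.* **17** (1989), 440–442.
12. K. Hirano and J. R. Porter, Impossibility results for nondifferentiable functionals, *Econometrica* **80** (2012), 1769–1790.
13. J. Jiao and Y. Han, Bias correction with jackknife, bootstrap, and Taylor series, *IEEE Trans. Inform. Theory* **66** (2020), 4392–4418.
14. O. Lepski, A. Nemirovski, and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* **113** (1999), 221–253.
15. J.-C. Massé, Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean, *Bernoulli* **10** (2004), 397–419.
16. J. Matoušek, "Geometric Discrepancy," Springer-Verlag, Berlin, 1999.
17. Y. Meyer, "Wavelets and Operators," Cambridge Univ. Press, Cambridge, 1992.
18. N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity* **4** (1994), 301–313.
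19. D. Nolan, Asymptotics for multivariate trimming, *Stochastic Process. Appl.* **42** (1992), 157–169.
20. L. Paninski, Estimation of entropy and mutual information, *Neural Comput.* **15** (2003), 1191–1253.
21. M. Romanazzi, Influence function of halfspace depth, *J. Multivariate Anal.* **77** (2001), 138–161.
22. B. Rubin, Inversion and characterization of the hemispherical transform, *J. Anal. Math.* **77** (1999), 105–128.
23. A. A. Sherstov, Algorithmic polynomials, *SIAM J. Comput.* **49** (2020), 1173–1231.
24. A. A. Sherstov, The approximate degree of DNF and CNF formulas, *in* "Proc. 54th ACM Symposium on Theory of Computing," 2022; expanded version, arXiv:2209.01584.
25. J. W. Tukey, Mathematics and the picturing of data, *Proc. Internat. Congr. Math.* **2** (1975), 523–531.
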